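\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cL}{{\cal L}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\begin{document}
\title{The Narrowest Cluster of Leading Singular Values that Noise Can Produce}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Large singular values that stand apart from the rest of a spectrum are usually read as signal, but heterogeneous or correlated noise produces them too. We find how tightly they can be grouped when they are due to noise alone. Consider a $p\times q$ matrix ($p\ge q$) of centred, weakly correlated Gaussian noise with otherwise arbitrary covariance. If its $k$ leading singular values are separated from the others by a fixed gap, they spread over a relative width of at least $2\sqrt{k/\Gamma}$, where $\Gamma=p+\sum_{j>k}(1-\lambda_j^2/\lambda_k^2)^{-2}$. This holds to leading order when the large size limit is taken first and $k/(p+q)$ is then small. The bound is attained at every position above every noise spectrum generated by finitely many blocks. In the same limit, a signal with $k$ equal singular values in white noise gives a strictly narrower cluster whenever it lies above the detection threshold. Its singular value distribution is therefore not that of any such noise.
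\end{abstract}
\maketitle

A data matrix is commonly split into signal and noise by fitting part of its singular value spectrum to the distribution expected from noise, and keeping what the fit leaves unexplained. The outcome depends on the noise model. Sengupta and Mitra \cite{SM} enlarged the model from white noise to unequal variances and separable correlations, so that spectra which white noise fails to fit could still be understood as noise. Each such enlargement explains more. A few unusually noisy pixels, for instance, give a detached group of leading singular values, just as a signal of low rank does. How far can this go? Is there anything about the leading singular values of a signal that no choice of covariance will reproduce?

The equations of Ref.~\cite{SM} are now known to be instances of a matrix Dyson equation, which governs Gaussian matrices of arbitrary covariance as long as the correlations are weak \cite{AEKmde,BBvH}. For separable noise, the support of the density and the outliers have been described in detail \cite{CH,DY}. For general covariances the density is known to be $1/3$-H\"older continuous, with bands of width of order one in the case of independent entries \cite{AEKqve,AEK}. The constants in these results depend on a lower bound for the variances and an upper bound for the solution, and so give no uniform control of a narrow cluster. The only bound we know of that holds for every covariance is the $L^2$ estimate of Ref.~\cite{AEK}, Eq.~(2.6). It implies that $k$ singular values occupy a relative width of at least $\pi k/2(p+q)$. Practical procedures avoid the question by assuming that the noise has no outliers \cite{DGR}, or that its entries are independent \cite{LK}.

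Here we show that the minimal width of a small leading cluster is of order $\sqrt{k/(p+q)}$, and we find its constant. The constant depends on the covariance only through the rest of the spectrum, which is observed. Its exact value matters: a signal with equal singular values in white noise violates the bound at every strength above the detection threshold of Refs.~\cite{BBP,BGN}, by a factor that tends to one at the threshold.

Let $N$ be a $p\times q$ matrix whose entries are jointly Gaussian with mean zero, and put
\begin{equation}
n=p+q,\qquad H=\begin{pmatrix}0&N\\ N^\dagger&0\end{pmatrix}.
\end{equation}
Angular brackets denote the ensemble average. We let $n\to\infty$ with $\|\langle H^2\rangle\|$ bounded and $\|{\rm Cov}\,N\|\to0$, where ${\rm Cov}\,N$ is the $pq\times pq$ covariance matrix of the entries. The last condition is what we mean by weak correlation. For white noise $\|{\rm Cov}\,N\|$ is of order $1/n$. Some such condition is needed, since a fixed matrix times one Gaussian variable can have singular values in any ratios. A {\it noise law} $\mu$ is any weak limit of the mean eigenvalue distribution of $H^2$ along such a sequence. Thus $\mu$ is a probability measure in which each squared singular value is counted twice, together with $|p-q|$ zeros.

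We say that $\mu$ has a leading cluster if it is supported in $[0,z_0]\cup[z_-,z_+]$ with $0\le z_0<z_-<z_+$. The mass, width and gap of the cluster are
\begin{equation}
\kappa=\tfrac12\mu([z_-,z_+]),\qquad w=\tfrac12\ln\frac{z_+}{z_-},\qquad g=1-\frac{z_0}{z_-},
\label{defs}
\end{equation}
and the rest of the spectrum enters through
\begin{equation}
\gamma_0=\frac12+\frac12\int_{[0,z_0]}\frac{z_-^2}{(z_--x)^2}\,d\mu(x).
\end{equation}
In terms of singular values $\lambda_1\ge\lambda_2\ge\cdots$, the quantities $\kappa$, $w$ and $\gamma_0$ correspond to $k/n$, $\ln(\lambda_1/\lambda_k)$ and $\Gamma/n$. Our main result is the following. {\it There are absolute constants $c,C>0$ such that every noise law with a leading cluster of width $w\le cg^3$ satisfies}
\begin{equation}
\kappa\le\frac{\gamma_0w^2}{4}\Bigl[1+C\Bigl(\frac{w}{g^3}\Bigr)^{2/5}\Bigr].
\label{main}
\end{equation}
In particular $w\ge(2-o(1))\sqrt{\kappa/\gamma_0}$ as $\kappa\to0$ with $g$ bounded away from zero, uniformly in the covariance and in the shape of the matrix.

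We shall work with the averaged resolvent. Let ${\cal A}$ be a von Neumann algebra with a faithful normal trace $\tr$, normalised by $\tr1=1$. Write $\|B\|_2^2=\tr B^\dagger B$, and write $B>0$ if $B$ is positive and invertible. Let $\cS$ be a linear map of ${\cal A}$ that preserves positivity and is symmetric, $\tr A\cS(B)=\tr B\cS(A)$. The example to keep in mind is the algebra of $n\times n$ matrices with $\cS(B)=\langle HBH\rangle$. For $\Im\lambda>0$ the Dyson equation
\begin{equation}
-M^{-1}=\lambda+\cS(M)
\label{mde}
\end{equation}
has exactly one solution with $\Im M>0$ \cite{HRS}. This solution is the Stieltjes transform of a compactly supported measure with positive values in ${\cal A}$ and total mass $1$ (Ref.~\cite{AEK}, Proposition 2.1). By uniqueness $M(-\bar\lambda)=-M(\lambda)^\dagger$, so that measure is even. Hence $M(\lambda)=-\lambda G(\lambda^2)$, where
\begin{equation}
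G(z)=\int_{[0,\infty)}\frac{d\Sigma(x)}{z-x},\qquad (zG)^{-1}=1-\cS(G).
\label{dyson}
\end{equation}
We call $\tr\Sigma$ the law of $\cS$. It has the same support as $\Sigma$, and Eq.~(\ref{dyson}) holds at all $z\neq0$ outside that support. Expanding at large $z$ gives $\cS(1)=\int x\,d\Sigma$.

We use the Schur test repeatedly, as in Refs.~\cite{AEKmde,AEK}. If $F$ is symmetric and preserves positivity, then
\begin{equation}
F(W)\le\varkappa W\ \mbox{ for some } W>0\quad\Longrightarrow\quad\|F(B)\|_2\le\varkappa\|B\|_2\ \mbox{ for all } B.
\label{schur}
\end{equation}
Indeed, positivity gives $\|F^j(B)\|\le C_B\varkappa^j$. The Cauchy-Schwarz inequality gives $\|F(B)\|_2^j\le\|B\|_2^{j-1}\|F^j(B)\|_2$ for $j=2,4,8,\ldots$, and one lets $j\to\infty$.

Every noise law is the law of some $\cS$. By Theorem 2.8 of Ref.~\cite{BBvH}, the solution of Eq.~(\ref{mde}) with $\cS(B)=\langle HBH\rangle$ satisfies
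\begin{equation}
\bigl\|\langle(H-\lambda)^{-1}\rangle-M(\lambda)\bigr\|\le\|{\rm Cov}\,H\|\,\|\langle H^2\rangle\|\,(\Im\lambda)^{-5},
\end{equation}
and $\|{\rm Cov}\,H\|\le2\|{\rm Cov}\,N\|$. So it is enough to know that a weak limit of laws of maps $\cS_j$, with $\|\cS_j(1)\|$ bounded, is again the law of a map. The $\cS_j$ are uniformly bounded in the operator norm and, by (\ref{schur}), in $\|\cdot\|_2$. They therefore define a symmetric, positivity preserving map on the tracial ultraproduct of the algebras. For fixed $\lambda$ the $M_j$ and their inverses are uniformly bounded, and $\Im M_j\ge(\Im\lambda)M_jM_j^\dagger$. Their class in the ultraproduct is thus the solution of Eq.~(\ref{mde}), and its trace is the limit of the traces. From now on $\mu$ denotes the law of an arbitrary $\cS$.

Put $V=-G'(z)$ and $\cL(B)=G^{-1}BG^{-1}-z\cS(B)$. Differentiating Eq.~(\ref{dyson}) gives
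\begin{equation}
\cL(V)=G^{-1}/z .
\label{lin}
\end{equation}
Multiply by $G$, take the trace, and use the symmetry of $\cS$ together with $z\cS(G)=z-G^{-1}$. The result is
\begin{equation}
\gamma(z):=z\tr VG^{-1}=\frac12+\frac12\int\frac{z^2}{(z-x)^2}\,d\mu(x).
\label{gamma}
\end{equation}
For $\Im z>0$ we have $\Im G<0$, so the spectrum of $G$ lies in the lower half plane. Since $\partial_z\tr\ln G=-\gamma/z$, integration from infinity yields
\begin{equation}
\tr\ln G=-\frac12\ln z-\frac12\int\Bigl[\ln(z-x)-\frac{x}{z-x}\Bigr]d\mu(x).
\end{equation}
Let $z$ tend to a positive number outside the support, where $G$ is hermitian and invertible. The imaginary part gives
\begin{equation}
\tr{\bf 1}(G(z)<0)=\tfrac12\mu((z,\infty)).
\label{count}
\end{equation}
This is the band mass formula of Ref.~\cite{AEK}, here without their upper bound on $\cS$.

A first estimate needs only one value of $z$ at a time, and applies to a band of any size anywhere in the spectrum. {\it Let $0<z_-<z_+$ lie outside the support of $\mu$, and define $\kappa$ and $w$ by (\ref{defs}). Then}
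\begin{equation}
\kappa\le\frac{(e^{2w}-1)^2}{16}\int_{x\notin[z_-,z_+]}\frac{z_-z_+}{(z_--x)(z_+-x)}\,d\mu(x).
\label{any}
\end{equation}
To see this, use the balanced polar decomposition $M=Q^\dagger UQ$ of Ref.~\cite{AEKmde}. Here $K=(\Im M)^{-1/2}(\Re M)(\Im M)^{-1/2}$, $Q=(1+K^2)^{1/4}(\Im M)^{1/2}$, and $U=(K+i)(1+K^2)^{-1/2}$ is unitary. With $F(B)=Q\cS(Q^\dagger BQ)Q^\dagger$, the imaginary part of Eq.~(\ref{mde}) gives $F(\Im U)\le\Im U$. So $F$ contracts $\|\cdot\|_2$. If we write $-\lambda^3V=Q^\dagger WQ$, Eqs.~(\ref{lin}) and (\ref{gamma}) become
\begin{equation}
U^\dagger(W-U)U^\dagger=F(W),\qquad\gamma=\tr WU^\dagger .
\end{equation}
Hence $\|W-U\|_2\le\|W\|_2$, which says that $\Re\gamma\ge1/2$. Biane's analysis of free convolution with a semicircle \cite{Biane} contains the scalar form of this argument. In the variable $s=1/z$ we have shown that
\begin{equation}
\Re\int(1-xs)^{-2}\,d\mu(x)\ge0,\qquad \Im s\ne0 .
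\end{equation}
Average $\Re s$ over the semicircle law on $[1/z_+,1/z_-]$, with centre $s_0$ and radius $r$, and let $\Im s\to0$. The real part of the averaged integrand converges boundedly on the support of $\mu$. For $x\in[z_-,z_+]$ its limit is $-2/(rx)^2$, which is at most $-8/(e^{2w}-1)^2$. For other $x>0$, with $v=1/x-s_0$, the limit is
\begin{equation}
\frac{2}{r^2x^2}\Bigl[\sqrt{1+\frac{r^2}{v^2-r^2}}-1\Bigr]\le\frac1{x^2(v^2-r^2)}=\frac{z_-z_+}{(z_--x)(z_+-x)},
\end{equation}
and at $x=0$ it is $1$. This proves (\ref{any}).

For a narrow leading cluster, (\ref{any}) has $2\gamma_0-1$ where (\ref{main}) has $\gamma_0$. To remove the loss we compare the resolvent on the two sides of the cluster. We first derive the bound and then construct noise that attains it.

\medskip
Case 1) Noise of arbitrary covariance.

Suppose that $z$ is real and above the support, so that $G>0$ and $V>0$. Consider the map
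\begin{equation}
\cS_z(B)=G^{1/2}\cS(G^{1/2}BG^{1/2})G^{1/2}.
\end{equation}
By Eq.~(\ref{lin}), $z\cS_z$ sends $W=G^{-1/2}VG^{-1/2}$ to $W-1/z$. By (\ref{schur}) it is a contraction, so the symmetric form $\tr A\cL(B)$ is nonnegative on hermitian elements. Apply the Cauchy-Schwarz inequality for this form to $B$ and $zV$. By Eqs.~(\ref{lin}) and (\ref{gamma}), every hermitian $B$ satisfies
\begin{equation}
z\tr B\cS(B)\le\tr\bigl[(BG^{-1})^2\bigr]-\frac{(\tr BG^{-1})^2}{\gamma(z)} .
\label{cs}
\end{equation}

Now let $\mu$ have a leading cluster, and rescale so that $z_-=1$. Take three points
\begin{equation}
z_0<z_1<1<z_+<z_2<z_3 ,
\end{equation}
to be fixed below. Write $G_j=G(z_j)$ and $\delta=z_2-z_1$, and put
\begin{equation}
R=G_2^{-1/2}G_1G_2^{-1/2},\qquad T=G_2^{1/2}G_3^{-1}G_2^{1/2},\qquad\hat\cS=\cS_{z_2}.
\end{equation}
Subtracting Eq.~(\ref{dyson}) at $z_1$ and at $z_2$ gives
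\begin{equation}
\hat\cS(R-1)=E,\qquad E:=\frac1{z_2}-\frac{R^{-1}}{z_1}.
\label{diff}
\end{equation}
The hermitian invertible element $R$ is congruent to $G_1$. By Sylvester's law of inertia and Eq.~(\ref{count}), its negative spectral projection has trace $\kappa$. Define two positive functions of $R$,
\begin{equation}
A=(R-1){\bf 1}(R>1),\qquad B=(1-R){\bf 1}(R<0).
\end{equation}
Then $R-1\le A-B$. Since $\hat\cS$ preserves positivity and is symmetric,
\begin{equation}
\tr(A+B)E\le\tr(A+B)\hat\cS(A-B)=\tr A\hat\cS(A)-\tr B\hat\cS(B)\le\tr A\hat\cS(A).
\label{key}
\end{equation}
We estimate the three terms $\tr BE$, $\tr AE$ and $\tr A\hat\cS(A)$ in turn.

At a negative spectral value $-r$ of $R$, the value of $BE$ is
\[
(1+r)\Bigl(\frac1{z_2}+\frac1{z_1r}\Bigr)\ge\bigl(z_1^{-1/2}+z_2^{-1/2}\bigr)^2 .
\]
Therefore
\begin{equation}
\tr BE\ge4\kappa/z_2 .
\label{e1}
\end{equation}

For the other two terms we use the gap. The measure $d\Omega(x)=(z_2-x)^{-1}G_2^{-1/2}d\Sigma(x)G_2^{-1/2}$ is positive and has total mass $1$. Let $\Omega_c$ be its mass on the cluster. Then
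\begin{equation}
R-1=\int\frac{\delta}{z_1-x}\,d\Omega(x)\le a-\Omega_c,\qquad a:=\frac{\delta}{z_1-z_0},
\end{equation}
because the integrand is at most $a$ on $[0,z_0]$ and at most $-1$ on the cluster. It follows that $0\le A\le a$. It also follows that $P\Omega_cP\le aP$, where $P={\bf 1}(R>1)$. The first of these facts gives
\begin{equation}
-\tr AE=\frac{\delta\tr A}{z_1z_2}-\frac1{z_1}\tr\frac{A^2}{1+A}\le\frac{\delta\tr A}{z_1z_2}-\frac{\tr A^2}{z_1(1+a)} .
\label{e2}
\end{equation}

Next, $T^{-1}=\int f\,d\Omega$ with $f=(z_2-x)/(z_3-x)\le1$, so $T\ge1$. The operator Jensen inequality $(\int f\,d\Omega)^{-1}\le\int f^{-1}d\Omega$ gives
\begin{equation}
T\le1+\frac{z_3-z_2}{g}+\frac{z_3-z_2}{z_2-z_+}\,\Omega_c .
\end{equation}
Compressing with $P$, we obtain
\begin{equation}
A\le A^{1/2}TA^{1/2}\le(1+b)A,\qquad b:=(z_3-z_2)\Bigl(\frac1g+\frac{a}{z_2-z_+}\Bigr).
\end{equation}
Apply (\ref{cs}) at $z_3$ to $G_2^{1/2}AG_2^{1/2}$. Since $z_3>z_1$, this gives
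\begin{equation}
\tr A\hat\cS(A)\le\frac{(1+b)^2}{z_1}\tr A^2-\frac{(\tr A)^2}{z_3\gamma(z_3)} .
\label{e3}
\end{equation}

Insert (\ref{e1}), (\ref{e2}) and (\ref{e3}) in (\ref{key}). Maximise over the number $\tr A$, and use $\tr A^2\le a^2$. We arrive at
\begin{equation}
\frac{4\kappa}{z_2}\le\frac{z_3\gamma(z_3)\,\delta^2}{4z_1^2z_2^2}+\frac{a^2}{z_1}\Bigl[(1+b)^2-\frac1{1+a}\Bigr].
\label{exact}
\end{equation}

It remains to choose the points. Put $d=z_+-1$ and $u=(d/g^3)^{2/5}$, which is small when $w\le cg^3$. Take
\begin{equation}
z_1=1-ud,\qquad z_2=z_++ud,\qquad z_3=z_2+d/\sqrt u .
\end{equation}
Then $d=g^3u^{5/2}$ and $z_3-z_2=g^3u^2$. With absolute constants, $z_j=1+O(u)$ and $\delta=d(1+2u)$, while $a\le4d/g=4g^2u^{5/2}$ and $b\le5g^2u$. The last term of (\ref{exact}) is thus $O(ud^2)$. Because $z/(z-x)$ is nonincreasing in $z$ for $z>x$, Eq.~(\ref{gamma}) gives $\gamma(z_3)\le\gamma_0+\kappa z_3^2u/d^2$. Hence
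\begin{equation}
16\kappa\le(1+O(u))\,\gamma_0d^2+O(u\kappa)+O(ud^2).
\end{equation}
Since $\gamma_0\ge1/2$ and $d=2w(1+O(u))$, this proves (\ref{main}).

\medskip
Case 2) Noise that attains the bound.

a) When the rest of the spectrum is prescribed. Let $A_1,\ldots,A_L$ be fixed $p_0\times q_0$ matrices, and take as background
\begin{equation}
N_0=\sum_lA_l\otimes W_l ,
\label{block}
\end{equation}
where the $W_l$ are $m\times m$ matrices of independent real Gaussian entries of variance $1/m$, and $m\to\infty$. Up to rotations, this class contains white noise, block variance profiles, and the separable covariances of Ref.~\cite{SM} with finitely many distinct eigenvalues, in any rational proportions. Its Dyson equation closes on pairs of a $p_0\times p_0$ and a $q_0\times q_0$ matrix. Call the resulting map $\cS_0$ and its law $\mu_0$, and let $z_0$ be the top of the support.

{\it For every $z_*>z_0$ there are noise laws $\mu_\epsilon$, converging to $\mu_0$ as $\epsilon\to0$, with the following properties. They have a leading cluster of mass $\kappa>0$ that shrinks to $z_*$, the rest of their spectrum lies in $[0,z_0]$, and $\gamma_0w^2/4\kappa\to1$.}

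Rescale so that $z_*=1$, and let $G$, $V$, $\cL$ and $\gamma$ refer to the background at this point. Diagonalise $G$ and $V$ simultaneously by congruence in each of the two blocks. This gives a basis of vectors $\psi_i$, each in one block, with
\begin{equation}
\psi_i^\dagger G\psi_j=\delta_{ij},\qquad\psi_i^\dagger V\psi_j=h_i\delta_{ij},\qquad G^{-1}=\sum_i\psi_i\psi_i^\dagger .
\end{equation}
Here $h_i>0$, and $\sum_ih_i=(p_0+q_0)\gamma$ by Eq.~(\ref{gamma}). For each $\psi_i$ in the first block, append to $N_0$ a set of $\lfloor\epsilon^2h_im\rfloor$ columns $\psi_i\otimes\chi$. The vectors $\chi\in{\mathbb R}^m$ are all independent, with independent Gaussian entries of variance $1/m$. For each $\psi_i$ in the second block, append $\lfloor\epsilon^2h_im\rfloor$ rows $(\psi_i\otimes\chi)^\dagger$ in the same way. Put zeros where new rows meet new columns.

The enlarged matrix is again weakly correlated noise. The new indices form a limiting fraction
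\begin{equation}
\kappa=\frac{\epsilon^2\gamma}{1+\epsilon^2\gamma}
\end{equation}
of all the indices of $H$. The resolvent consists of a matrix $X$ on the old indices and a number $f_i$ on each group of new ones. In the limit $m\to\infty$, Eq.~(\ref{dyson}) reads
\begin{equation}
(zX)^{-1}=1-\cS_0(X)-\epsilon^2\sum_ih_if_i\psi_i\psi_i^\dagger,\qquad(zf_i)^{-1}=1-\psi_i^\dagger X\psi_i .
\end{equation}
Put $z=1+\epsilon s$ and $X=G-\epsilon Y$. Then $f_i=1/(\epsilon z\,\psi_i^\dagger Y\psi_i)$, and
\begin{equation}
\cL(Y)+\sum_i\frac{h_i\psi_i\psi_i^\dagger}{\psi_i^\dagger Y\psi_i}=sG^{-1}+O(\epsilon),
\label{reduced}
\end{equation}
with a remainder that is analytic in $\epsilon$, $s$ and $Y$. At $\epsilon=0$, Eq.~(\ref{lin}) shows that $Y=yV$ is a solution whenever
\begin{equation}
y+1/y=s .
\end{equation}

Fix a real $s$ with $|s|>2$, and take the root with $|y|>1$. The derivative of the left side of (\ref{reduced}) is $\cL-y^{-2}{\cal K}$, where ${\cal K}(Y)=\sum_ih_i^{-1}(\psi_i^\dagger Y\psi_i)\psi_i\psi_i^\dagger$. At $z=1$ the map $\cS_z$ of Case 1 sends $W$ to $W-1$, so it is a strict contraction. The Neumann series then shows that $\cL^{-1}$ exists and preserves positivity. The map $\cL^{-1}{\cal K}$ preserves positivity and fixes $V>0$, so its spectral radius is one. Hence $\cL-y^{-2}{\cal K}$ is invertible. For small $\epsilon$ the implicit function theorem gives a solution that is analytic near this $s$ and hermitian for real $s$, with $\partial_sY=V/(1-y^{-2})+O(\epsilon)$.

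We must check that this is the correct branch. The derivative with respect to $\lambda$ of the corresponding $M$ is $-G+2V/(1-y^{-2})+O(\epsilon)$ on the old indices. This is positive, because $V\ge G$. On the new indices the derivative is a positive multiple of $\epsilon^{-2}$, plus $O(\epsilon^{-1})$. So $\Im M>0$ just above the real axis, and by uniqueness we have found the solution of Eq.~(\ref{mde}). As it is analytic and hermitian on a real neighbourhood of $1+\epsilon s$, that point is outside the support.

Now $X>0$, and each $f_i$ has the sign of $s$. By Eq.~(\ref{count}), for every $s>2$ and small enough $\epsilon$, the law $\mu_\epsilon$ has no mass above $1+\epsilon s$ and has mass $2\kappa$ above $1-\epsilon s$. Deleting the new indices from $H$ restores the background. Cauchy interlacing therefore gives $\mu_\epsilon((z_0,\infty))\le2\kappa$ and $\mu_\epsilon\to\mu_0$. So the rest of the spectrum lies in $[0,z_0]$, and $\gamma_0\to\gamma$. Letting $s$ decrease to $2$ slowly as $\epsilon\to0$, we obtain $w=(2+o(1))\epsilon=(2+o(1))\sqrt{\kappa/\gamma_0}$, as claimed.

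b) When only the gap is prescribed. {\it Along any sequence of noise laws with a leading cluster whose mass $\kappa>0$ tends to zero and whose gap tends to $g\in(0,1)$,}
\begin{equation}
\liminf\frac{w^2}{\kappa}\ge\frac{8\sqrt g}{1+\sqrt g},
\label{gaponly}
\end{equation}
{\it and equality is possible.}

Take $z_-=1$, and pass to a subsequence on which $w^2/\kappa$ is bounded and the laws converge. Since $\cS(1)\le z_+$, the limit is the law of a map. It is supported in $[0,1-g]$, and $\gamma_0$ tends to its value of $\gamma(1)$. For this limiting map, use Eq.~(\ref{diff}) with $z_2=1$ and $1-g<z_1<1$, so that $R-1>0$. Put
\[
\varkappa=\frac{1-\sqrt{1-z_1}}{1+\sqrt{1-z_1}} .
\]
For $r>0$ we have $\varkappa r+1/(z_1r)\ge2\sqrt{\varkappa/z_1}=1+\varkappa$. Thus $\hat\cS(R-1)\le\varkappa(R-1)$, and (\ref{schur}) bounds the norm of $\hat\cS$ by $\varkappa$. By Eqs.~(\ref{lin}) and (\ref{gamma}),
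\[
\gamma(1)=\tr\bigl[(1-\hat\cS)^{-1}(1)\bigr]\le\frac1{1-\varkappa}.
\]
Letting $z_1\to1-g$ gives $\gamma(1)\le(1+\sqrt g)/(2\sqrt g)$, and (\ref{gaponly}) follows from (\ref{main}).

For square white noise with upper edge $1-g$ one finds $G(1)=2/(1+\sqrt g)$ and $\hat\cS(1)=(1-\sqrt g)/(1+\sqrt g)$. The bound on $\gamma(1)$ is then an equality, so part a) attains (\ref{gaponly}). The extremal matrix is square white noise bordered by equally many noisier rows and columns, with an empty corner.

\medskip
As an application, we compare the bound with the spectrum of a signal. Consider ${\cal M}_0+N$, where $N$ is white with variance $1/n$, and where $p/n\to c_1$ and $q/n\to c_2$ with $c_1\ge c_2>0$. Let $\nu$ be the limit of the counting measure of the squared singular values of ${\cal M}_0$, divided by $n$. Its total mass is $c_2$, and we assume that it consists of finitely many atoms. The equation given for this problem in Ref.~\cite{SM} omits the cross terms between signal and noise. These affect the width, so we use the exact equation \cite{DS}. For $t>0$ define
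\begin{equation}
e(t)=\int\frac{tx}{1-tx}\,d\nu(x),\qquad a_j=(c_j+e)t,\qquad\xi_j=\frac1{1+a_j},\qquad z(t)=\frac1{t\xi_1\xi_2},
\end{equation}
and put $\xi=\xi_1+\xi_2$. Let $\mu$ now be the limiting law of $H^2$, with $H$ built from ${\cal M}_0+N$. We use the following form of the results of Refs.~\cite{DS,Cap}. If $1/t$ is not an atom of $\nu$, and if $1+a_2>0$ and $z'(t)<0$, then $z(t)$ lies outside the support of $\mu$, and
\begin{equation}
\int\frac{d\mu(x)}{z(t)-x}=2-\xi,\qquad\tfrac12\mu((z(t),\infty))=\nu((1/t,\infty)).
\label{ipn}
\end{equation}

Fix $\nu$, and let $\theta^2$ be larger than all its atoms. Write a dot for $t\,d/dt$, and evaluate at $t_*=\theta^{-2}$ the quantities
\begin{equation}
\alpha=-\dot z/z=\xi(1-t\dot e)-1,\qquad\beta=t\xi .
\end{equation}
The condition for a signal singular value $\theta$ to produce an outlier is $\alpha>0$ \cite{Cap}. Give a fraction of the signal this strength, by replacing $\nu$ with $\nu_\kappa=(1-\kappa/c_2)\nu+\kappa\delta_{\theta^2}$. {\it If $\alpha>0$, the resulting law has a leading cluster of mass $\kappa$ with}
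\begin{equation}
\limsup_{\kappa\to0}\frac{\gamma_0w^2}{4\kappa}\le1-\alpha^2 ,
\label{signal}
\end{equation}
{\it and for all sufficiently small $\kappa>0$ it is not a noise law.}

To prove this, let $z_\kappa(t)$ be the function built from $\nu_\kappa$, and set $t=t_*(1-s\sqrt\kappa)$ with $s\ne0$. The new atom adds $\sqrt\kappa/s+O(\kappa)$ to $e$, and $\partial\ln z/\partial e=t\xi$. Hence
\begin{equation}
\ln z_\kappa(t)=\ln z(t_*)+\sqrt\kappa\,(\alpha s+\beta/s)+O(\kappa),
\end{equation}
and this expansion may be differentiated in $s$. For fixed $s$ with $s^2>\beta/\alpha$ and small $\kappa$, the conditions for (\ref{ipn}) hold at both $s$ and $-s$. They also hold at a fixed $t_0$ slightly larger than $t_*$, chosen with $z(t_0)<z(t_*)$ and with $1/t_0$ above the atoms of $\nu$. The second formula in (\ref{ipn}), at these three points, shows that there is a leading cluster of mass $\kappa$ whose gap stays bounded away from zero. Letting $s^2$ decrease to $\beta/\alpha$, we may take $w=(2+o(1))\sqrt{\alpha\beta\kappa}$.

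As $\kappa\to0$ the law converges to the one built from $\nu$. So $\gamma_0$ tends to the value $\gamma$ of (\ref{gamma}) for that law at $z(t_*)$. The first formula in (\ref{ipn}) gives $\gamma=\frac12-z\dot\xi/2\alpha$. Since $\dot a_j=a_j+t\dot e$,
\begin{equation}
-\dot\xi=\xi-(1-t\dot e)(\xi_1^2+\xi_2^2)=-\alpha\xi+2(1+\alpha)\frac{\xi_1\xi_2}{\xi}.
\end{equation}
Using $zt=1/\xi_1\xi_2$ and $\xi/\xi_1\xi_2=2+t+2te$, we find
\begin{equation}
\alpha\beta\gamma=1+\alpha-\alpha\xi(1+te).
\end{equation}
Both $e$ and $\dot e$ are nonnegative at $t_*$, so $\xi\ge1+\alpha$ and $\alpha\beta\gamma\le1-\alpha^2$. This proves (\ref{signal}), which contradicts (\ref{main}) for small $\kappa$.

If the $k$ equal singular values are the whole signal, then $e=0$ and
\begin{equation}
\alpha=\frac{\theta^4-c_1c_2}{(\theta^2+c_1)(\theta^2+c_2)} .
\end{equation}
The condition $\alpha>0$ is then exactly the usual detection threshold $\theta>(c_1c_2)^{1/4}$ \cite{BGN}. For a square matrix and a signal $\vartheta$ times the threshold, the width found above is $2\vartheta/(1+\vartheta^2)$ times the least width available to noise. The simpler estimate (\ref{any}) would exclude noise only for $\vartheta>\sqrt3$.

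In this limit, then, a signal with equal leading singular values in white noise can be told apart from every weakly correlated Gaussian noise as soon as its cluster detaches, from the singular values alone. The conclusion concerns a rank proportional to the matrix size, and we make no claim for fixed $k$. A signal whose own leading singular values are widely spread need not violate (\ref{main}). For clusters other than the leading one we have only (\ref{any}), and we do not know the best constant there.

\end{document}
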